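\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\calK}{\mathcal{K}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{frontmatter}

\title{A direct proof of Vecharynski's bound on harmonic Ritz vectors of Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vecharynski bounded the error of a harmonic Ritz vector of a Hermitian matrix, for a shift
outside the set of eigenvalues, in terms of the condition number of the shifted matrix.
We derive this bound, with the same constant, from one least squares problem and one scalar
identity. Neither the theorems of Saad and Stewart nor the angle comparison lemma of the
earlier proofs is needed. The same calculation covers eigenspaces. It also covers positive
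definite preconditioners that do not commute with the matrix, provided that the eigenvalue
gap in the bound is replaced by a smallest singular value.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $A$ be an $n$-by-$n$ Hermitian matrix with spectrum $\Lambda(A)$, and let
$\calK\subseteq\mathbb{C}^n$ be a subspace of dimension $s$. The Rayleigh--Ritz procedure
approximates an eigenpair $(\lambda,x)$ of $A$ by a Ritz pair $(\mu,u)$, where
$0\ne u\in\calK$ and $Au-\mu u\perp\calK$. The error of $u$ is measured against the best
that $\calK$ can offer. For a unit vector $x$, this is
\begin{equation}\label{eq:sin}
\sin\angle(x,\calK)=\min_{y\in\calK}\|x-y\|=\|x-P_{\calK}x\|.
\end{equation}
Here $P_{\calK}$ is the orthogonal projector onto $\calK$, and $\|\cdot\|$ is the Euclidean
norm of a vector or the spectral norm of a matrix. We recall the classical estimate for
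comparison only.

\begin{theorem}[Saad {\cite[Theorem~4.6]{Saad}}]\label{thm:saad}
Let $\gamma=\|P_{\calK}A(I-P_{\calK})\|$, and suppose that the $s-1$ Ritz values remaining
after $\mu$ is removed lie at distance at least $\delta>0$ from $\lambda$. Then
\[
\sin\angle(x,u)\le\sqrt{1+\frac{\gamma^2}{\delta^2}}\;\sin\angle(x,\calK).
\]
\end{theorem}

For eigenvalues near a real shift $\sigma\notin\Lambda(A)$ in the interior of the spectrum,
one often prefers the \emph{harmonic} Rayleigh--Ritz procedure~\cite{Morgan}. With
$S=A-\sigma I$, a harmonic Ritz pair $(\theta,v)$ is defined by
\begin{equation}\label{eq:pg}
Av-\theta v\perp S\calK,\qquad 0\ne v\in\calK.
\end{equation}
If the columns of $K$ form a basis of $\calK$, this means that $v=Kz$ and
\begin{equation}\label{eq:hrr}
K^*SKz=\tau\,K^*S^2Kz,\qquad \tau=\frac{1}{\theta-\sigma}.
\end{equation}
The $s$ eigenvalues $\tau_j$ of~\eqref{eq:hrr} give $s$ harmonic Ritz values $\theta_j$.
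We count them with multiplicity, and $\tau_j=0$ is counted as $\theta_j=\infty$.

Vecharynski~\cite[Theorem~3]{Vecharynski} proved an analogue of Theorem~\ref{thm:saad} for
harmonic Ritz vectors, which carries the additional factor $\kappa(S)=\|S\|\,\|S^{-1}\|$.
His proof applies Theorem~\ref{thm:saad} to $S^{-1}$ and $S\calK$, and then converts both
angles by a lemma that compares $\angle(x,y)$ with $\angle(x,Sy)$. The simplest proof that
we know of is due to Wu~\cite{Wu}. It shortens the proof of this lemma and keeps the rest
of the scheme, with Stewart's extension~\cite{Stewart} of Theorem~\ref{thm:saad} as the
quoted ingredient.

In this paper, we prove the bound without the lemma and without either quoted theorem.
We fit $x$ by a combination of harmonic Ritz vectors in the norm $\|S\cdot\|$, and read off
the unwanted coefficients from the error of the fit. The only background needed is the
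diagonalization of problem~\eqref{eq:hrr}.

Section~\ref{sec:harm} contains the proof, and Section~\ref{sec:rel} compares it with
earlier arguments and credits the ideas taken from them. The remaining two sections are
not needed for the main result. They repeat the calculation for eigenspaces
(Section~\ref{sec:mult}) and for the preconditioned procedure (Section~\ref{sec:tharm}).

\section{The bound for harmonic Ritz vectors}\label{sec:harm}

Both matrices in~\eqref{eq:hrr} are Hermitian, and $K^*S^2K$ is positive definite. Hence,
by the spectral theorem, $\calK$ has a basis $V=[v_1,\ldots,v_s]$ of harmonic Ritz vectors
with
\begin{equation}\label{eq:basis}
(SV)^*SV=I,\qquad
(SV)^*V=\diag\Bigl(\frac{1}{\theta_1-\sigma},\ldots,\frac{1}{\theta_s-\sigma}\Bigr),
\end{equation}
and any given harmonic Ritz vector, suitably scaled, can serve as $v_1$. The first equation
says that $Sv_1,\ldots,Sv_s$ is an orthonormal basis of $S\calK$.

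\begin{theorem}[Vecharynski~\cite{Vecharynski}]\label{thm:main}
Let $(\lambda,x)$ be an eigenpair of a Hermitian matrix $A$, let $\sigma\notin\Lambda(A)$
be real, and put $S=A-\sigma I$ and $\calQ=S\calK$. Let $\theta_1,\ldots,\theta_s$ be the
harmonic Ritz values for $\calK$ and $\sigma$, in any order, and let $v$ be a harmonic Ritz
vector for $\theta_1$. Then
\begin{equation}\label{eq:main}
\sin\angle(x,v)\le\kappa(S)\sqrt{1+\frac{\gamma^2}{\delta^2}}\;\sin\angle(x,\calK),
\end{equation}
where $\gamma=\|P_{\calQ}S^{-1}(I-P_{\calQ})\|$ and
\begin{equation}\label{eq:delta}
\delta=\min_{j>1}\left|\frac{1}{\lambda-\sigma}-\frac{1}{\theta_j-\sigma}\right|.
\end{equation}
\end{theorem}

As usual, the bound is void if $\delta=0$, and $\gamma/\delta$ is read as $0$ if $s=1$.
In~\cite{Vecharynski}, the difference in~\eqref{eq:delta} is written over a common
denominator, and $\kappa(S)$ is written as the ratio of the largest to the smallest
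distance from $\sigma$ to an eigenvalue of $A$.

\begin{proof}
Let $\|x\|=1$, and take the basis~\eqref{eq:basis} with $v_1$ parallel to $v$. Let
$y=\sum_jc_jv_j$ minimize $\|S(x-y)\|$ over $\calK$, and put $e=x-y$. Then $Sy$ is the
orthogonal projection of $Sx$ onto $\calQ$, so $c_j=(Sv_j)^*Sx$ and $Se\perp\calQ$.
Since $P_{\calK}x$ competes with $y$,
\begin{equation}\label{eq:ls}
\|Se\|\le\|S(x-P_{\calK}x)\|\le\|S\|\sin\angle(x,\calK).
\end{equation}
Multiply $e=x-y$ by $(Sv_j)^*$. By $x=Sx/(\lambda-\sigma)$ and~\eqref{eq:basis}, the
result is
\begin{equation}\label{eq:key}
(Sv_j)^*e=\frac{c_j}{\lambda-\sigma}-\frac{c_j}{\theta_j-\sigma}.
\end{equation}
The numbers on the left are the coordinates of $P_{\calQ}e$ in an orthonormal basis. Hence
\begin{equation}\label{eq:coef}
\delta^2\sum_{j>1}|c_j|^2\le\|P_{\calQ}e\|^2
=\|P_{\calQ}S^{-1}(I-P_{\calQ})Se\|^2\le\gamma^2\|Se\|^2 .
\end{equation}
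The terms of the sum $S(x-c_1v_1)=Se+\sum_{j>1}c_jSv_j$ are mutually orthogonal, so
\[
\sin\angle(x,v)\le\|x-c_1v_1\|
\le\|S^{-1}\|\Bigl(\|Se\|^2+\sum_{j>1}|c_j|^2\Bigr)^{1/2}.
\]
Inserting~\eqref{eq:coef} and then~\eqref{eq:ls} gives~\eqref{eq:main}.
\end{proof}

Each of the four quantities $\|S\|$, $\delta$, $\gamma$ and $\|S^{-1}\|$ enters through a
single inequality. The following example, in which $\lambda$ is a double eigenvalue, shows
that all these inequalities can be nearly equalities at once. Let $\sigma=0$ and
$A=\diag(1,1,\kappa)$ with $\kappa>1$. Let $\calK$ be spanned by $v=(1,0,0)^T$ and
$(0,1,t)^T$ with $t>0$, and let $x=(\cos\phi,\sin\phi,0)^T$ with $0<\phi\le\pi/2$.
Both spanning vectors are harmonic Ritz vectors, with $\tau_1=1$ and
$\tau_2=(1+\kappa t^2)/(1+\kappa^2t^2)$, and $\calQ^\perp$ is spanned by
$(0,-\kappa t,1)^T$. Thus
\[
\gamma=\frac{(\kappa-1)t}{1+\kappa^2t^2},\qquad
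\delta=\frac{\kappa(\kappa-1)t^2}{1+\kappa^2t^2},\qquad
\sin\angle(x,\calK)=\frac{t\sin\phi}{\sqrt{1+t^2}} .
\]
The left side of~\eqref{eq:main} is $\sin\phi$. The right side is
$\sin\phi\,\sqrt{(1+\kappa^2t^2)/(1+t^2)}$, which tends to $\sin\phi$ as $t\to0$.
So the factor $\kappa(S)$ in Theorem~\ref{thm:main} cannot be replaced by a smaller
function of $\kappa(S)$.

\section{Related work}\label{sec:rel}

Bounds for harmonic Ritz vectors of general matrices were obtained by Chen and
Jia~\cite{ChenJia} and by Jia~\cite{Jia}. They involve the inverse of the matrix on the
left of~\eqref{eq:hrr}, which may be singular. Bound~\eqref{eq:main} avoids this inverse.

The two earlier proofs of~\eqref{eq:main}, in~\cite[Section~2]{Vecharynski}
and~\cite[Section~3]{Wu}, consist of the same three parts. First, they establish the
two-sided inequality
\begin{equation}\label{eq:lemma}
\frac{\sin\angle(x,y)}{|\lambda-\sigma|\,\|S^{-1}\|}\le\sin\angle(x,Sy)
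\le\frac{\|S\|}{|\lambda-\sigma|}\sin\angle(x,y).
\end{equation}
Vecharynski does this by minimizing and maximizing a trigonometric function, and Wu obtains
it more quickly from~\eqref{eq:sin}. Second, they identify $Sv$ as a Ritz vector of
$S^{-1}$ in $\calQ$, and quote the theorem of Saad or of Stewart to bound $\angle(x,Sv)$ in
terms of $\angle(x,\calQ)$. Third, they apply one half of~\eqref{eq:lemma} to $v$ and the
other half to a best approximation from $\calK$, after which the two factors
$|\lambda-\sigma|$ cancel.

The proof in Section~\ref{sec:harm} involves only the two angles that occur in the
statement. The first and third parts therefore disappear, and the quoted theorem is
replaced by the two lines~\eqref{eq:key} and~\eqref{eq:coef}. Thus a single short
calculation takes the place of Wu's Theorems~3.1 and~3.2, in the Hermitian case, together
with the proof of the theorem that he quotes.

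The ingredients have clear precedents. Bounding the unwanted coefficients by
$\gamma/\delta$ times the projection error, and then using Pythagoras' theorem, is the idea
of Saad's proof of Theorem~\ref{thm:saad}. Knyazev~\cite[\S2.2]{Knyazev} formulates Saad's
estimate for a pencil $Mu=\lambda Lu$ in the $L$-inner product, and~\eqref{eq:hrr} is the
projection of such a pencil with $M=S$ and $L=S^2$. Treating a sine as a distance, in order
to extract $\|S\|$ and $\|S^{-1}\|$, is Wu's idea. Our contribution is the direct route
through the least squares error $e$ and identity~\eqref{eq:key}, which makes the
intermediate results unnecessary.

\section{Extension to eigenspaces}\label{sec:mult}

When several harmonic Ritz values approach $\lambda$, the gap~\eqref{eq:delta} is small,
and one should compare $x$ with the span of the corresponding vectors. In the proof, this
only changes the range of summation.

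\begin{theorem}\label{thm:mult}
Let $A$, $\sigma$, $S$, $\theta_j$ and $\gamma$ be as in Theorem~\ref{thm:main}, and let
$\calX$ be the eigenspace of an eigenvalue $\lambda$ of $A$. Let $\calV$ be spanned by $k$
linearly independent harmonic Ritz vectors for $\theta_1,\ldots,\theta_k$. Define $\delta$
by~\eqref{eq:delta} with the minimum taken over $j>k$, and assume that $\delta>0$. Then,
for every nonzero $x\in\calX$,
\[
\sin\angle(x,\calV)\le\kappa(S)\sqrt{1+\frac{\gamma^2}{\delta^2}}\;\sin\angle(x,\calK).
\]
\end{theorem}

\begin{proof}
Choose the basis~\eqref{eq:basis} so that $v_1,\ldots,v_k$ span $\calV$. In the proof of
Theorem~\ref{thm:main}, replace $c_1v_1$ by $\sum_{j\le k}c_jv_j$, and sum over $j>k$
instead of $j>1$.
\end{proof}

Taking the minimum of both sides over $x$ gives~\cite[Theorem~4]{Vecharynski}, with the
spectral norm in $\gamma$ in place of the Frobenius norm. Taking the maximum gives the same
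bound for the largest angle that a vector of $\calX$ makes with each subspace.

\section{Extension to $T$-harmonic Ritz vectors}\label{sec:tharm}

Let $T$ be a Hermitian positive definite preconditioner. The $T$-harmonic procedure of
Vecharynski and Knyazev~\cite{VK} imposes~\eqref{eq:pg} in the $T$-inner product, that is,
\begin{equation}\label{eq:pgT}
(SK)^*T(v-\tau Sv)=0,\qquad 0\ne v\in\calK,\qquad \tau=\frac{1}{\theta-\sigma}.
\end{equation}
The bound for this procedure in~\cite[Theorem~5]{Vecharynski} assumes that $TA=AT$. Its
proof applies the angle comparison lemma to $T^{1/2}S$, and so needs $x$ to be an
eigenvector of that matrix. The least squares argument has no such requirement. The
projected problem is no longer Hermitian in general, so we measure separation by a singular
value, as in~\cite{Stewart,Wu}. The matrix $G$ below is taken
from~\cite[Section~3.1]{VK}.

\begin{theorem}\label{thm:T}
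Let $(\lambda,x)$ be an eigenpair of a Hermitian matrix $A$, let $\sigma\notin\Lambda(A)$
be real, let $T$ be Hermitian positive definite, and let $v$ satisfy~\eqref{eq:pgT}. Put
\[
W=T^{1/2}S,\qquad G=T^{1/2}S^{-1}T^{-1/2},\qquad \calQ=W\calK,
\]
and let the columns of $U$ be an orthonormal basis of the orthogonal complement of $Wv$ in
$\calQ$. Let $\gamma=\|P_{\calQ}G(I-P_{\calQ})\|$, and assume that the smallest singular
value $\delta$ of $(\lambda-\sigma)^{-1}I-U^*GU$ is positive. Then
\[
\sin\angle(x,v)\le\|W\|\,\|W^{-1}\|\sqrt{1+\frac{\gamma^2}{\delta^2}}\;
\sin\angle(x,\calK).
\]
\end{theorem}

\begin{proof}
Let $\|x\|=1$, let $y$ minimize $\|W(x-y)\|$ over $\calK$, and put $e=x-y$. As before,
$We\perp\calQ$ and $\|We\|\le\|W\|\sin\angle(x,\calK)$. Moreover, $Wy=\alpha Wv+Uc$ for a
scalar $\alpha$ and $c=U^*Wx$.

Since $GW=T^{1/2}$, we have $GWx=Wx/(\lambda-\sigma)$. Condition~\eqref{eq:pgT} says that
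$GWv-\tau Wv\perp\calQ$, so $U^*GWv=0$. The counterpart of~\eqref{eq:key} is therefore
\[
U^*GWe=\frac{c}{\lambda-\sigma}-U^*GUc ,
\]
and hence $\delta\|c\|\le\|P_{\calQ}G(I-P_{\calQ})We\|\le\gamma\|We\|$. Finally,
$W(x-\alpha v)=We+Uc$ is an orthogonal sum, so
\[
\sin\angle(x,v)\le\|W^{-1}\|\bigl(\|We\|^2+\|c\|^2\bigr)^{1/2}.
\]
The bounds on $\|c\|$ and $\|We\|$ complete the proof.
\end{proof}

The eigenvalues of $U^*GU$ are the numbers $1/(\theta_j-\sigma)$ for the remaining
$T$-harmonic Ritz values $\theta_j$. If $TA=AT$, then $W$ and $G=S^{-1}$ are Hermitian, so
$\delta$ equals the gap~\eqref{eq:delta}, and Theorem~\ref{thm:T}
becomes~\cite[Theorem~5]{Vecharynski}. For a general $T$, the singular value $\delta$ may
be smaller than this gap, and we do not claim the bound with the gap in its place.

\end{document}
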